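\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Exact Trade-offs between Depth and Dimension in\\ Projection Generation for Quadratic Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic programming (QP) problem with $N$ variables can be reduced by letting an $L$-layer graph neural network generate a $K$-dimensional subspace and calling a solver on that subspace. We ask how many layers the $K$ dimensions are worth, and give exact answers for $K/N\to\alpha$ and any hidden width $o(N)$. For QPs with condition number $\kappa$ and fewer constraints than hidden units, the minimax relative error is $\sech^2((L+\ell)\theta)$, where $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and the explicit gain $\ell$ is at most $\frac12((1-\alpha)^{-1/2}-1)$. Keeping eight ninths of the variables thus saves at most one layer. For Gaussian least squares with twice as many observations as variables, keeping two thirds saves exactly one. A different law holds when equality constraints far outnumber the hidden units. No fixed depth improves on the zero solution until $K$ exceeds the number of constraints, and beyond that threshold the effects of depth and dimension multiply. In each case a polynomial filter padded with random columns is optimal, because the solver turns the random columns into one proximal step.
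\end{abstract}

\section{Introduction}

Quadratic programming (QP) problems in regression, finance, and control are often solved many times with different data. When they have many variables, restricting them to a subspace reduces the cost of each solve, and the result is still feasible for the original problem. The subspace may be random~\cite{dambrosio} or learned from past instances~\cite{sakaue,nguyen}.

Iwata and Futami~\cite{iwata} generate a separate subspace for each QP with a graph neural network (GNN). Their method divides the work between a network with $L$ layers and a solver with $K$ variables. It is not known how these two resources trade against each other. Approximation arguments for a shared subspace do not apply, since an unrestricted generator could return the line through the optimum. Lower bounds for iterative methods do not apply either, since the generator may leave the choice of a point to the solver.

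We determine this trade-off. Our lower bounds use only the fact that a message-passing layer multiplies the problem matrices by a block of vectors. They therefore hold for all weights, activation functions, and output networks, and for any amount of training data. Our upper bounds append Gaussian columns to a few filtered columns. We show that the solver extracts from the Gaussian columns the value of one exact proximal step, and that on our hard distributions no other choice of columns does better. The remaining extremal problems for polynomials have closed-form solutions.

We make four contributions:
1)~We find the minimax error for QPs with few, arbitrary inequality constraints, where a constant fraction of the variables is worth only a bounded number of layers.
2)~We find the minimax error for Euclidean projection onto many equality constraints, where depth cannot replace dimension.
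3)~We find the optimal error for individual rotation-invariant distributions, with a closed form for Gaussian least squares.
4)~We give generators that attain these values.

\section{Related work}

Random projection of the variables of a QP was analyzed in~\cite{dambrosio}, where feasibility is restored using an interior point. For linear programs, a Gaussian subspace was recently shown to preserve the optimal value once its dimension reaches the rank of the constraints, with lower bounds below that rank~\cite{vu}. The minimum-norm correction in our Lemma~\ref{lem:prox} is adapted from this line of work and from random embeddings~\cite{cartis}. The equivalence between Gaussian sketching and ridge regularization, which we use as Lemma~\ref{lem:sketch}, is known~\cite{dllm,lejeune}. These results concern subspaces drawn independently of the instance.

For learned projections, the available guarantees bound the gap between training and test performance~\cite{sakaue,iwatasakaue,nguyen,iwata}. They do not say how small the error itself can be. GNNs can approximate solutions of convex QPs when their size is unrestricted~\cite{chen}. Depth lower bounds based on receptive fields, such as~\cite{ravi}, require a graph of large diameter, whereas the graph of a dense QP has diameter at most two.

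A third line of work counts the matrix-vector products needed to output an approximate solution. Exact bounds for deterministic methods are due to Nemirovsky~\cite{nemirovsky}, and affinely constrained problems are treated in~\cite{ouyang}. For randomized methods, the order $\sqrt\kappa\log(1/\epsilon)$ was established in~\cite{dem,shamir}, following~\cite{braverman}. We use the Gaussian coupling of~\cite{chewi}, in the form given by Shamir~\cite{shamir}, and extend it to parallel products, constraints, and subspace outputs. Our extremal polynomials are of the classical Markov--Bernstein type~\cite{achieser}.

\section{Proposed Method}

\subsection{Problem Formulation}

An instance $\bm\pi=(Q,c,A,b)$ with $A\in\R^{M\times N}$ is the problem
\begin{align}
\min_{x\in\R^N}\quad F(x)=\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\le b .
\end{align}
We assume $Q\succ0$ and $b\ge0$, so the origin is feasible. We also assume that the minimizer $x^*$ is nonzero, so $u^*=F(x^*)<0$. An equality $a^\top x=0$ stands for two opposite inequalities, and we count it as one row. For $P\in\R^{N\times K}$, let
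\begin{align}
u(P,\bm\pi)=\min\{F(Py)\mid APy\le b\},\qquad
\Err(P,\bm\pi)=\frac{u(P,\bm\pi)-u^*}{-u^*}\in[0,1].
\end{align}
This is the relative error used in~\cite{iwata}, and it equals one for the zero solution. We write $\|x\|_B^2=x^\top Bx$, and $\Pi_V$ for the orthogonal projector onto $V$. The set of real polynomials $p$ with $\deg p\le n$ and $p(0)=1$ is $\mathcal P_n$, and $\mathsf T_n$ is the Chebyshev polynomial of the first kind.

\subsection{Projection Generation Models}

A \emph{generator} of depth $L$, width $H$, and dimension $K$ is a randomized algorithm $f$ of the following form. It is given $c$, $b$, the types of the constraints, and the zero patterns of $Q$ and $A$. In each of $L$ rounds it chooses $X\in\R^{N\times H}$ and $Y\in\R^{M\times H}$, and receives
\begin{align}
QX,\qquad AX,\qquad A^\top Y .
\end{align}
It then outputs $f(\bm\pi)\in\R^{N\times K}$. Each choice may be any measurable function of its random seed and the information received so far.

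The GNN of~\cite{iwata}, with $Q_{nn}$ read as a self-loop, is such a generator. The matrices $X$ and $Y$ hold its variable and constraint embeddings, and the zero patterns determine its degree normalizations. The definition also allows global pooling, attention, positional encodings, and random features.

For a class $\mathcal C$ of instances, we study
\begin{align}
\mathcal E(\mathcal C)=\sup_{\mathcal D}\ \inf_f\ \E_{\bm\pi\sim\mathcal D}\bigl[\Err(f(\bm\pi),\bm\pi)\bigr],
\end{align}
where $\mathcal D$ ranges over distributions on $\mathcal C$. The generator is chosen after $\mathcal D$, which corresponds to perfect training. Our upper bounds on $\mathcal E$ use one generator for every instance of $\mathcal C$, so the same conclusions hold with the supremum and infimum exchanged.

\subsection{Filtered and Random Columns}

Algorithm~\ref{alg} shows our generators. Their polynomials are specified in the proofs. Each is a linear message-passing network with skip connections, constraint identifiers, and random node features.

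\begin{algorithm}[h]
\caption{Projection generation by filtering and random padding.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Instance $\bm\pi$, polynomial $p(\lambda)=1-\lambda h(\lambda)$
\ENSURE Projection matrix $P\in\R^{N\times K}$
\STATE If $M<H$, compute $P_0=h(Q)[c,A^\top]$; otherwise compute $P_0=-p(A^\top A)c$
\STATE Draw a standard Gaussian matrix $G$ for the remaining columns
\STATE Return $P=[P_0,G]$
\end{algorithmic}
\end{algorithm}

The next lemma, proved in Appendix~\ref{app:prox}, describes the effect of the random columns.

\begin{lemma}\label{lem:prox}
Let $Q\preceq I$, let $P_0$ be fixed, and let $G\in\R^{N\times k}$ be standard Gaussian with $M+3\le k<N$. For every $x\in\ran P_0$,
\begin{align}
\E\,u([P_0,G],\bm\pi)\le\min_{z\ \mathrm{feasible}}\Bigl\{F(z)+\frac\tau2\|z-x\|^2\Bigr\},
\qquad \tau=\frac{N-k}{k-M-2}.
\end{align}
\end{lemma}

The right-hand side is the value of a proximal step of size $1/\tau$ from $x$. The point $x$ may be infeasible, and the feasible set may have empty interior.

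\section{Theoretical Analysis}

All limits are taken in the following regime.

\begin{assumption}\label{asm}
The depth $L\ge1$ is fixed, $N\to\infty$, $1\le H=o(N)$, and $K/N\to\alpha\in(0,1)$.
\end{assumption}

The formulas below extend by continuity to $\alpha=0$, provided that $K$ is at least the number of columns of $P_0$. In that case the lower bounds follow from monotonicity in $K$, and the upper bounds from the same proofs without random columns.

\subsection{Few Constraints}

For $\kappa>1$, let $\mathcal C_\kappa$ consist of all instances with $\kappa^{-1}I\preceq Q\preceq I$ and $M$ inequality constraints. Define
\begin{align}\label{eq:en}
\theta(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\ell=\frac12\left(\frac{\theta\bigl((1-\alpha)\kappa+\alpha\bigr)}{\theta(\kappa)}-1\right),\qquad
e_n(\alpha)=\sech^2\bigl((n+\ell)\theta(\kappa)\bigr).
\end{align}
The proof of our first result is in Appendix~\ref{app:few}.

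\begin{theorem}\label{thm:few}
Under Assumption~\ref{asm}, if $1\le M<H$, then
\begin{align}
\mathcal E(\mathcal C_\kappa)\to e_L(\alpha).
\end{align}
If $M=0$, the limit is $e_{L+1}(\alpha)$. Moreover,
\begin{align}\label{eq:gain}
0<\ell\le\frac12\left(\frac1{\sqrt{1-\alpha}}-1\right),
\end{align}
and $\ell$ tends to this upper bound as $\kappa\to\infty$. For finite $N$, $1\le M<H$, and $2M+4\le K\le N$, Algorithm~\ref{alg} has expected error at most $e_L\bigl(\frac{K-2M-3}{N-M-2}\bigr)$ on every instance of $\mathcal C_\kappa$.
\end{theorem}

\noindent\textbf{Implications.}
The value $e_n(0)$ is the classical Chebyshev bound, and the projection shifts its degree by $\ell$. By Eq.~\eqref{eq:gain}, a projection can save $j$ layers only if it removes at most a fraction $(2j+1)^{-2}$ of the variables. Saving one layer requires keeping $8/9$ of them. The constraints cost exactly one layer, however degenerate they are. The lower bound also holds after adding the box constraints $|x_i|\le\sqrt\kappa$, since the optima of our hard instances satisfy them.

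\subsection{Many Constraints}

To isolate the effect of the constraints, we set $Q=I$. For $\rho>0$, let $\mathcal C^=_\rho$ consist of the instances with constraints $Ax=0$ and $\|A\|\le1$ that have an optimal Lagrange multiplier $\eta^*$ with $\|\eta^*\|\le\rho\|x^*\|$. Define $\mathcal C^\le_\rho\supset\mathcal C^=_\rho$ in the same way, but allow each row to be either such an equality or an inequality with $b_m\ge0$. Let $J=2\lfloor L/2\rfloor+1$. The following theorem is proved in Appendix~\ref{app:many}.

\begin{theorem}\label{thm:many}
Under Assumption~\ref{asm}, if $H=o(M)$ and $M/N\to\mu\in[0,1)$, then
\begin{align}\label{eq:many}
\mathcal E(\mathcal C^=_\rho)\to\left[1+\frac{\max\{\alpha-\mu,0\}}{1-\alpha}\left(1+\frac{J^2}{\rho^2}\right)\right]^{-1}.
\end{align}
For $\mathcal C^\le_\rho$, this value is an asymptotic lower bound. Replacing $1+J^2/\rho^2$ by $\max\{1,J^2/(16\rho^2)\}$ gives an asymptotic upper bound.
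\end{theorem}

\noindent\textbf{Implications.}
If $\alpha\le\mu$, no fixed depth improves on the zero solution. If $\alpha>\mu$, the error at large depth is about $\frac{N-K}{K-M}\cdot\frac{\rho^2}{L^2}$. Quadrupling $\frac{K-M}{N-K}$ then halves the required depth, whereas the saving in Theorem~\ref{thm:few} is additive. A proximal step is no stronger than a few gradient steps on a smooth objective, but it enforces all the constraints at once.

\subsection{A Fixed Distribution}

The small value of dimension in Theorem~\ref{thm:few} is not confined to the worst distribution.

\begin{assumption}\label{asm:dist}
{\bf i)} $M=0$, $Q=U\Lambda U^\top$, and $c=-U\Lambda^{1/2}\omega$, where $U$ is a Haar orthogonal matrix, $\omega$ is a deterministic unit vector, and $\Lambda=\mathrm{diag}(\lambda_i)$ is deterministic with entries in a fixed compact subset of $(0,\infty)$.
{\bf ii)} $N^{-1}\sum_i\delta_{\lambda_i}\to\sigma$ and $\sum_i\omega_i^2\delta_{\lambda_i}\to\nu$ weakly.
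{\bf iii)} The sum of the $H$ largest values of $\omega_i^2$ tends to zero.
\end{assumption}

\begin{theorem}\label{thm:dist}
Under Assumptions~\ref{asm} and~\ref{asm:dist}, let $\tau>0$ solve $\int\frac{\lambda}{\lambda+\tau}\,d\sigma=\alpha$. Then
\begin{align}\label{eq:dist}
\inf_f\E\,\Err(f(\bm\pi),\bm\pi)\to\min_{p\in\mathcal P_{L+1}}\int p(\lambda)^2\frac{\tau}{\tau+\lambda}\,d\nu(\lambda).
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Consider the unconstrained minimization of $\|\beta-\Phi x\|^2/(2T)$, where $\Phi\in\R^{T\times N}$ and $\beta\in\R^T$ have independent standard Gaussian entries and $N/T\to\gamma\in(0,1)$. Under Assumption~\ref{asm},
\begin{align}\label{eq:ls}
\inf_f\E\,\Err(f(\bm\pi),\bm\pi)\to\frac{1-\alpha}{1+(1-\alpha\gamma)\sum_{j=1}^{L+1}\gamma^{-j}}.
\end{align}
\end{corollary}

Both statements are proved in Appendix~\ref{app:dist}.

\noindent\textbf{Implications.}
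At $\alpha=1/(1+\gamma)$, Eq.~\eqref{eq:ls} equals $1/\sum_{j=0}^{L+2}\gamma^{-j}$, which is its value at $\alpha=0$ and depth $L+1$. This fraction of the variables is therefore worth exactly one layer at every depth.

\paragraph{Comparison with existing work~\cite{dem,shamir,vu}}
The randomized lower bounds of~\cite{dem,shamir} apply to algorithms that return one vector, and determine the number of products up to a constant factor. Forming the projected QP takes $K$ further products, so those bounds give no information about subspaces once $K$ exceeds the order $\sqrt\kappa\log(1/\epsilon)$. Our results cover $K$ proportional to $N$ and give the limiting error itself.

The lower bounds of~\cite{vu} apply to Gaussian subspaces. Theorem~\ref{thm:many} shows that, for QPs, a threshold at the rank of the constraints persists for subspaces adapted to the instance by any generator. It also gives the exact error above the threshold.

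\section{Numerical Examples}

Table~\ref{tab} evaluates the limiting formulas; no network was trained. The values $L=4$, $\alpha=30/500$, and $\gamma=1/2$ are taken from the experiments of~\cite{iwata}. At this ratio the projection is worth less than $0.016$ layers in Theorem~\ref{thm:few}, and it lowers the optimal least-squares error by about $3\%$. One more layer halves that error.

These values are not predictions for those experiments. Their instances have sign or box constraints, their width is not negligible compared with $N$, and a trained network need not be optimal.

\begin{table}[h]
\centering
\caption{Limiting values as functions of the fraction $\alpha$ of variables kept.}
\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$\alpha$ & $0$ & $0.06$ & $1/2$ & $2/3$ & $0.9$\\
\midrule
Bound on layers saved, Eq.~\eqref{eq:gain} & 0 & 0.016 & 0.207 & 0.366 & 1.081\\
Least-squares error, $\gamma=1/2$, $L=4$ & 0.0159 & 0.0154 & 0.0105 & 0.0079 & 0.0028\\
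Least-squares error, $\gamma=1/2$, $L=5$ & 0.0079 & 0.0076 & 0.0052 & 0.0039 & 0.0014\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined how the depth of a projection generator trades against the dimension of its output in three settings. Dimension does little against ill-conditioning of the objective, and it is indispensable for satisfying many equality constraints. Polynomial filters with random padding attain the optimal error.

Our lower bounds are asymptotic and use dense instances, so sparse QPs may follow a different law. The exact constant for many inequality constraints remains open, as do the joint dependence on $\kappa$ and $\rho$ and the range in which $M\ge H$ is comparable to $H$.

\appendix

\section{Proof of Lemma~\ref{lem:prox}}\label{app:prox}

Fix a feasible $z$ and put $d=z-x$. We may assume $d\ne0$. Choose a subspace $\mathcal R$ of dimension $M+1$ containing $d$ and the rows of $A$. By rotation invariance,
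\[
S=\ran G\cap(\mathcal R^\perp\oplus\R d)
\]
is a uniformly random subspace of dimension $k-M$ in a space of dimension $N-M$. Let $s=\|d\|^2\,\Pi_Sd/\|\Pi_Sd\|^2\in S$. Then $s-d$ is orthogonal to $d$, so it lies in $\mathcal R^\perp$, and its law is symmetric about zero.

The ratio $\|d\|^2/\|s\|^2=\|\Pi_Sd\|^2/\|d\|^2$ has law $\mathrm{Beta}(\frac{k-M}2,\frac{N-k}2)$. Its reciprocal has mean $\frac{N-M-2}{k-M-2}=1+\tau$, and hence $\E\|s-d\|^2=\tau\|d\|^2$.

The point $x+s=z+(s-d)$ lies in $\ran[P_0,G]$. It is feasible because $A(s-d)=0$. Since $\E(s-d)=0$ and $Q\preceq I$,
\[
\E F(x+s)=F(z)+\tfrac12\E\|s-d\|_Q^2\le F(z)+\tfrac\tau2\|d\|^2.\qquad\qed
\]

\section{A general lower bound}\label{app:lower}

\subsection{Reduction to Gaussian columns}

A \emph{template} is a deterministic instance $(\Lambda,c_0,A_0,0)$ with diagonal $\Lambda$. It defines the random instance
\[
\bm\pi=(U\Lambda U^\top,\ Uc_0,\ OA_0U^\top,\ 0),
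\]
where $U$ is Haar orthogonal. We use two types of template, each with a Krylov space $\mathcal K$.
\begin{itemize}
\item Type I: $O=I$, and $\mathcal K=\spn\{\Lambda^jc_0\}_{j=0}^L+\sum_{j=0}^{L-1}\Lambda^j\ran A_0^\top$.
\item Type II: $O$ is an independent Haar matrix, $\Lambda=I$, and $A_0=[\Sigma,0]$ with diagonal $\Sigma$. With $D=A_0^\top A_0$, we set $\mathcal K=\spn\{D^jc_0\}_{j=0}^{\lfloor L/2\rfloor}$.
\end{itemize}
In both types the zero patterns are almost surely constant, so they carry no information.

\begin{lemma}\label{lem:couple}
For every generator there are mutually independent standard Gaussian matrices $\Xi\in\R^{N\times LH}$, $\Upsilon\in\R^{M\times LH}$, and $G\in\R^{N\times K}$, on an extension of the probability space, such that
\[
U^\top\ran f(\bm\pi)\subset\mathcal K+W+\ran G .
\]
Here $W=\sum_{j=0}^L\Lambda^j\ran\Xi$ in type I, and $W=\sum_{j=0}^LD^j\ran[\Xi,A_0^\top\Upsilon]$ in type II.
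\end{lemma}

\begin{proof}
We reveal $U$ on a growing subspace $V\subset\R^N$, and $O$ on a growing subspace $V'\subset\R^M$. The history consists of the generator's seed, the Gaussian vectors constructed so far, the subspaces, and the restrictions $U|_V$ and $O|_{V'}$. We maintain the property that, given the history, $U$ and $O$ are independent and uniform among orthogonal matrices with these restrictions. Initially $V=\R c_0$, with $V'=\R^M$ in type I and $V'=\{0\}$ in type II.

The following two operations preserve this property, because what they reveal is unchanged when $U$ is composed with an orthogonal map fixing the enlarged $V$ pointwise.

\emph{Forward operation.} Given a vector $v$ determined by the history, add $v$ to $V$. This reveals $Uv$.

\emph{Backward operation.} Given a vector $x$ determined by the history, choose from the history a unit vector $x'\perp UV$ with $x\in UV+\R x'$. Draw a fresh standard Gaussian vector $\xi'$, and add
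\[
\xi=\Pi_V\xi'+\|\Pi_{V^\perp}\xi'\|\,U^\top x'
\]
to $V$. If $V$ is already the whole space, take $\xi=\xi'$. Given the history, $U^\top x'$ is uniform on the unit sphere of $V^\perp$. Hence $\xi$ is standard Gaussian and independent of the history. Afterwards, $U^\top x$ is known and lies in $V$.

The same operations apply to $O$ and $V'$. To simulate a round, apply backward operations to the columns of $X$ and $Y$. Then apply forward operations to the columns of $\Lambda U^\top X$ and $A_0^\top O^\top Y$ for $U$, and to those of $A_0U^\top X$ for $O$. The history now determines all three answers.

Thus a round adds $H$ Gaussian vectors to each subspace, and then enlarges $(V,V')$ to at most $(V+\Lambda V+A_0^\top V',\ V'+A_0V)$. By induction, $V\subset\mathcal K+W$ after $L$ rounds. In type II, each multiplication by $D$ takes two rounds. Backward operations on the $K$ output columns then produce $G$.
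\end{proof}

\subsection{Expected projection onto a random subspace}

The next lemma is a special case of known results~\cite{dllm,lejeune}, and we include a proof. Here and in Appendix~\ref{app:dist} we use the Bai--Yin theorem~\cite{bai}: if $G$ is an $N\times k$ standard Gaussian matrix and $k/N\to\delta\in(0,1)$, then the extreme eigenvalues of $G^\top G/N$ converge almost surely to $(1\pm\sqrt\delta)^2$.

\begin{lemma}\label{lem:sketch}
Let $B\in\R^{N\times N}$ be symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$ and limiting spectral distribution $\varsigma$. Let $G\in\R^{N\times k}$ be standard Gaussian with $k/N\to\delta\in(0,1)$, and let $t>0$ solve $\int\frac{s}{s+t}\,d\varsigma(s)=\delta$. Then $Z=G(G^\top BG)^{-1}G^\top$ satisfies $\|\E Z-(B+tI)^{-1}\|\to0$.
\end{lemma}

\begin{proof}
We may take $B=\mathrm{diag}(B_i)$. Then $\E Z$ is diagonal by sign symmetry. Let $g_i^\top$ be the rows of $G$, and put $\Gamma=G^\top BG$ and $\Gamma_i=\Gamma-B_ig_ig_i^\top$. The Sherman--Morrison formula gives
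\[
Z_{ii}=\varphi_i(q_i),\qquad q_i=g_i^\top\Gamma_i^{-1}g_i,\qquad\varphi_i(q)=\frac{q}{1+B_iq}.
\]
With probability tending to one, uniformly in $i$, we have $\|\Gamma_i^{-1}\|=O(1/N)$. Given such a $\Gamma_i$, the variable $q_i$ has mean $\tr\Gamma_i^{-1}$ and variance $2\|\Gamma_i^{-1}\|_F^2=O(1/N)$. With $q=\tr\Gamma^{-1}$, we also have $0\le\tr\Gamma_i^{-1}-q\le\|\Gamma_i^{-1}\|$.

The functions $\varphi_i$ are uniformly bounded and $1$-Lipschitz on $[0,\infty)$, so $\max_i\E|Z_{ii}-\varphi_i(q)|\to0$. Since $\sum_iB_iZ_{ii}=k$, it follows that $N^{-1}\sum_iB_i\varphi_i(q)\to\delta$ in probability. As a function of $q$, this average is increasing and converges to a strictly increasing function that equals $\delta$ at $1/t$. Therefore $q\to1/t$ in probability. Finally, $\varphi_i(1/t)=1/(B_i+t)$.
\end{proof}

\subsection{Converse of the proximal bound}

Let $\|v\|_{(H)}^2$ be the sum of the $H$ largest squared entries of $v$. In the next lemma, $F$, $x^*$, and $u^*$ refer to the template.

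\begin{lemma}\label{lem:lower}
Under Assumption~\ref{asm}, consider a sequence of templates with $u^*=-\frac12$ and the following properties.
\begin{itemize}
\item[a)] The space $\mathcal K+\R x^*$ has bounded dimension, and $\|v\|_{(H)}\to0$ uniformly over its unit vectors.
\item[b)] There is a diagonal matrix $B$ as in Lemma~\ref{lem:sketch} such that $2(F(x)-u^*)\ge\|x-x^*\|_{B^{-1}}^2$ for all feasible $x$.
\end{itemize}
Let $t>0$ solve $\int\frac{s}{s+t}\,d\varsigma(s)=1-\alpha$. Then
\[
\inf_f\E\,\Err(f(\bm\pi),\bm\pi)\ge\Delta-o(1),\qquad
\Delta=\min_{x\in\mathcal K}\|x-x^*\|^2_{(B+tI)^{-1}}.
\]
\end{lemma}

\begin{proof}
We construct a vector that is orthogonal to the generated subspace and correlated with $x^*$. Let $\hat x$ attain $\Delta$, and put $v=(B+tI)^{-1}(x^*-\hat x)$. Then
\begin{align}\label{eq:cert}
v\perp\mathcal K,\qquad v^\top x^*=v^\top(B+tI)v=\Delta .
\end{align}
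Property b) at $x=0$ shows that $x^*$ is bounded and $\Delta\le1$. Thus $x^*-\hat x$ and $v$ are bounded. Since $B$ is diagonal, a) gives $\|v\|_{(H)}\to0$.

We first remove the component in $W$. The law of $W$ is invariant under sign changes of the coordinates. Hence $\E\Pi_W$ is diagonal, with entries in $[0,1]$ and trace at most $2L(L+1)H$. Every fixed $y$ therefore satisfies
\[
\E\|\Pi_Wy\|^2\le2L(L+1)\|y\|_{(H)}^2 .
\]
Apply this to $v$ and to an orthonormal basis of $\mathcal K$. We obtain $\|\Pi_Wv\|\to0$ and $\epsilon:=\|\Pi_W\Pi_{\mathcal K}\|\to0$ in probability.

Let $V=\mathcal K+W$. If $\epsilon<1$, a unit vector $y_1+y_2$ with $y_1\in\mathcal K$ and $y_2\in W$ has $\|y_2\|\le(1-\epsilon^2)^{-1/2}$. Since $v\perp\mathcal K$, this gives $\|\Pi_Vv\|\le(1-\epsilon^2)^{-1/2}\|\Pi_Wv\|$. By boundedness, $\tilde v=\Pi_{V^\perp}v$ satisfies $\E\|\tilde v-v\|\to0$.

Now condition on $W$. The space $S=(V+\ran G)^\perp$ is a uniformly random subspace of $V^\perp$ of dimension $(1-\alpha+o(1))N$. Let $B'$ be the compression of $B$ to $V^\perp$. By eigenvalue interlacing, it obeys the same spectral bounds as $B$ and has the same limiting distribution.

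The matrix in Lemma~\ref{lem:sketch} depends on the Gaussian matrix only through its range. We can thus form it on $V^\perp$ from $B'$ and $S$, and we call the result $Z$. It has range $S$ and satisfies $ZB'Z=Z$. Its conditional mean $\bar Z$ satisfies $\|\bar Z^{-1}-(B'+tI)\|\to0$. This holds along every sequence of subspaces $V$ of dimension $O(H)$, and hence uniformly in $W$. Setting $s=Z\bar Z^{-1}\tilde v\in S$, we get
\[
\E[s\mid W]=\tilde v,\qquad
\E[s^\top Bs\mid W]=\tilde v^\top\bar Z^{-1}\tilde v=\tilde v^\top(B+tI)\tilde v+o(1).
\]

Let $x$ be the solver's solution in template coordinates. By Lemma~\ref{lem:couple}, $x\perp s$. Therefore
\[
\Err=2(F(x)-u^*)\ge\|x^*-x\|_{B^{-1}}^2\ge2s^\top(x^*-x)-s^\top Bs=2s^\top x^*-s^\top Bs .
\]
By Eq.~\eqref{eq:cert}, the expectation of the right-hand side is $\Delta-o(1)$. It does not depend on the generator.
\end{proof}

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}

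\subsection{A weighted Chebyshev problem}

\begin{lemma}\label{lem:cheb}
Let $n\ge1$, $\tau=(1-\alpha)/\alpha$, and $w(\lambda)=\tau/(\tau+\lambda)$. There is $p_*\in\mathcal P_n$ with $wp_*^2\le e_n(\alpha)$ on $[\kappa^{-1},1]$. There are also nodes $\lambda_0<\dots<\lambda_n$ in this interval and positive weights $\nu_i$ summing to one such that
\[
\sum_i\nu_iw(\lambda_i)p(\lambda_i)^2\ge e_n(\alpha)\qquad\text{for all }p\in\mathcal P_n .
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta(\kappa)$ and $\kappa_\alpha=(1-\alpha)\kappa+\alpha$. The map $\xi(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$ sends $[\kappa^{-1},1]$ onto $[-1,1]$, and $\xi(0)=\cosh\theta$. Define $\psi>\theta$ by $\xi(-\tau)=\cosh\psi$. Then $\tanh^2(\theta/2)=1/\kappa$ and $\tanh^2(\psi/2)=\kappa_\alpha/\kappa$. With $r=e^{-\psi}$, set
\[
q(\lambda)=\mathsf T_n(\xi(\lambda))-r\,\mathsf T_{n-1}(\xi(\lambda)),\qquad d(\lambda)=1-2r\xi(\lambda)+r^2 .
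\]
The affine function $d$ vanishes at $-\tau$, so $w=d(0)/d$. For $\xi=\cos\vartheta$, we have
\[
q/\sqrt d=\cos\bigl(n\vartheta+\arg(1-re^{-\mathrm i\vartheta})\bigr).
\]
The phase moves continuously from $0$ to $n\pi$ as $\vartheta$ moves from $0$ to $\pi$. Hence $q^2\le d$ on the interval, and $q/\sqrt d=(-1)^i$ at some nodes $\lambda_0<\dots<\lambda_n$.

At the origin,
\[
q(0)=\tfrac12\bigl[e^{n\theta}(1-re^{-\theta})+e^{-n\theta}(1-re^\theta)\bigr],\qquad d(0)=(1-re^{-\theta})(1-re^\theta).
\]
Moreover,
\[
\frac{1-re^{-\theta}}{1-re^\theta}
=e^{-\theta}\,\frac{\tanh(\psi/2)+\tanh(\theta/2)}{\tanh(\psi/2)-\tanh(\theta/2)}
=e^{\theta(\kappa_\alpha)-\theta}=e^{2\ell\theta}.
\]
Thus $q(0)/\sqrt{d(0)}=\cosh((n+\ell)\theta)$. The polynomial $p_*=q/q(0)$ satisfies $wp_*^2\le e_n(\alpha)$, with equality at the nodes.

Let $l_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$, so that $p(0)=\sum_il_ip(\lambda_i)$ whenever $\deg p\le n$. Both $l_i$ and $p_*(\lambda_i)$ have sign $(-1)^i$. The numbers $\nu_i=l_ip_*(\lambda_i)$ are therefore positive and sum to one. For $p\in\mathcal P_n$,
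\[
\sum_i\nu_iw(\lambda_i)p_*(\lambda_i)p(\lambda_i)=e_n(\alpha)\sum_il_ip(\lambda_i)=e_n(\alpha).
\]
Since $\sum_i\nu_iw(\lambda_i)p_*(\lambda_i)^2=e_n(\alpha)$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For Eq.~\eqref{eq:gain}, note that $\theta(\kappa)=2\operatorname{arsinh}((\kappa-1)^{-1/2})$ and $\kappa_\alpha-1=(1-\alpha)(\kappa-1)$. Monotonicity and concavity of $\operatorname{arsinh}$ on $[0,\infty)$ give $1<\theta(\kappa_\alpha)/\theta(\kappa)\le(1-\alpha)^{-1/2}$. The ratio tends to the upper bound as $\kappa\to\infty$.

\subsection{Upper bound}

Let $n=L$ if $M\ge1$, and $n=L+1$ if $M=0$. Take $k=K-M-1$ and the value $\tau$ of Lemma~\ref{lem:prox}. Apply Lemma~\ref{lem:cheb} with
\[
\alpha_N=\frac1{1+\tau}=\frac{K-2M-3}{N-M-2}\to\alpha,
\]
and write $p_*=1-\lambda h$ and $e=e_n(\alpha_N)$. The matrix $P_0=h(Q)[c,A^\top]$ takes $n-1$ rounds of width $M+1$, after one round to obtain $A^\top$ when $M\ge1$.

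It remains to pass from polynomial approximation to the constrained problem without any loss. Equip $\R^N\times\R^N$ with the Hilbert norm $\|(z,d)\|^2=\|z\|_Q^2+\tau\|d\|^2$, and take projections in this norm. Define
\[
\mathcal V=\{(z,d)\mid z-d\in\ran P_0\},\qquad
\mathcal X=\{(v,0)\mid Qv\in\ran[c,A^\top]\}.
\]
For $(v,0)\in\mathcal X$, we have $h(Q)Qv\in\ran P_0$. Its squared distance from $\mathcal V$ is thus at most
\[
\min_d\bigl\{\|p_*(Q)v-d\|_Q^2+\tau\|d\|^2\bigr\}=v^\top Q\,w(Q)\,p_*(Q)^2v\le e\|v\|_Q^2 .
\]
Consequently, the self-adjoint operator $C=\Pi_{\mathcal X}\Pi_{\mathcal V}$ on $\mathcal X$ satisfies $C\succeq(1-e)I$.

By the KKT conditions, $\zeta=(x^*,0)$ belongs to $\mathcal X$. Let $(z,d)=(1-e)\Pi_{\mathcal V}C^{-1}\zeta$. Its projection onto $\mathcal X$ is $(1-e)\zeta$, which means that
\[
c^\top z=(1-e)c^\top x^*,\qquad Az=(1-e)Ax^*\le b .
\]
In addition,
\[
\|z\|_Q^2+\tau\|d\|^2=(1-e)^2\langle\zeta,C^{-1}\zeta\rangle\le(1-e)\|x^*\|_Q^2 .
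\]
Hence $z$ is feasible and $F(z)+\frac\tau2\|d\|^2\le(1-e)u^*$. Lemma~\ref{lem:prox} with $x=z-d$ gives $\E\Err\le e$.

\subsection{Lower bound}

Keep the same $n$, and take $\tau$, $w$, $\lambda_i$, and $\nu_i$ from Lemma~\ref{lem:cheb} at the limiting value $\alpha$. Choose $2(n+1)$ disjoint blocks of $m=\lceil\sqrt{NH}\rceil$ coordinates. Denote their unit-norm indicator vectors by $\chi_i$ and $\chi_i'$ for $0\le i\le n$. Let $\Lambda$ equal $\lambda_i$ on the two blocks with index $i$, and one on all other coordinates. Put
\[
x^*=\sum_i\sqrt{\nu_i/\lambda_i}\,\chi_i,\qquad a=\sum_i\chi_i',\qquad c_0=-\Lambda x^*-Ra .
\]
If $M=0$, take $R=0$. Otherwise take $R>0$, and let every constraint be $a^\top x\le0$. Then $F(x^*)=-\frac12$ and
\[
F(x)-F(x^*)=\tfrac12\|x-x^*\|_\Lambda^2-Ra^\top x .
\]
So $x^*$ is optimal, and this type I template satisfies b) of Lemma~\ref{lem:lower} with $B=\Lambda^{-1}$. The vectors of $\mathcal K+\R x^*$ lie in the span of the block indicators, so a) follows from $H/m\to0$. Since $m=o(N)$, we have $\varsigma=\delta_1$. Thus $t=1/\tau$ and $(B+tI)^{-1}=\Lambda w(\Lambda)$.

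If $M=0$, then $x^*-\mathcal K=\{p(\Lambda)x^*\mid p\in\mathcal P_{L+1}\}$, and Lemma~\ref{lem:cheb} gives $\Delta\ge e_{L+1}(\alpha)$.

If $M\ge1$, the elements of $x^*-\mathcal K$ are
\[
p(\Lambda)x^*-(Rh+g)(\Lambda)a,\qquad p=1-\lambda h,\quad\deg h\le L,\quad\deg g\le L-1 .
\]
The two terms have disjoint supports. At the minimizer, the second has $(B+tI)^{-1}$-norm at most one, so $Rh+g$ is bounded at $L+1$ fixed nodes. By interpolation, the coefficient $h_L$ of $\lambda^L$ in $h$ satisfies $|h_L|\le C_0/R$, where $C_0$ is independent of $N$ and $R$. Since $p+h_L\lambda^{L+1}\in\mathcal P_L$, Lemma~\ref{lem:cheb} and the triangle inequality give
\[
\sqrt\Delta\ge\sqrt{e_L(\alpha)}-C_0/R .
\]
Apply Lemma~\ref{lem:lower}, and then let $R\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

Let $n=\lfloor L/2\rfloor$, so that $J=2n+1$. We use the classical polynomial $p\in\mathcal P_n$ defined by $p(s^2)=(-1)^n\mathsf T_J(s)/(Js)$; see~\cite{nemirovsky}. It satisfies $|sp(s^2)|\le1/J$ on $[0,1]$.

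\subsection{Upper bounds}

There is nothing to prove if $\alpha\le\mu$. Otherwise, use one column $\hat x$ and $K-1$ Gaussian columns, so that $1/\tau\to(\alpha-\mu)/(1-\alpha)$ in Lemma~\ref{lem:prox}. Suppose that
\[
\mathrm{dist}^2(x^*,\R\hat x)\le\delta\|x^*\|^2 .
\]
Take $z=x^*/(1+\tau\delta)$, which is feasible, and let $x$ be its projection onto $\R\hat x$. Then $F(z)+\frac\tau2\|z-x\|^2\le u^*/(1+\tau\delta)$. Hence
\begin{align}\label{eq:angle}
\E\Err\le\bigl[1+(\tau\delta)^{-1}\bigr]^{-1}.
\end{align}

For $\mathcal C^=_\rho$, we have $-c=x^*+A^\top\eta^*$ and $Ax^*=0$. In $2n$ rounds we compute
\[
\hat x=-p(A^\top A)c=x^*+p(A^\top A)A^\top\eta^* .
\]
The last term is orthogonal to $x^*$ and has norm at most $\rho\|x^*\|/J$. Thus Eq.~\eqref{eq:angle} holds with $1/\delta=1+J^2/\rho^2$.

For $\mathcal C^\le_\rho$, the multiplier $\eta^*$ minimizes $\phi(\eta)=\frac12\|c+A^\top\eta\|^2+b^\top\eta$ subject to $\eta_m\ge0$ on the inequality rows. The gradient of $\phi$ is $1$-Lipschitz. By~\cite[Theorem~4.4]{beck}, $n\ge1$ steps of the accelerated projected gradient method FISTA from zero give
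\[
\phi(\eta_n)-\phi(\eta^*)\le\frac{2\|\eta^*\|^2}{(n+1)^2}.
\]
These steps and the vector $\hat x=-c-A^\top\eta_n$ take $2n$ rounds. Optimality of $\eta^*$ implies $\phi(\eta_n)-\phi(\eta^*)\ge\frac12\|A^\top(\eta_n-\eta^*)\|^2$. Therefore $\|\hat x-x^*\|\le4\rho\|x^*\|/J$, which also holds for $n=0$ and $\eta_0=0$. Thus Eq.~\eqref{eq:angle} holds with $1/\delta=\max\{1,J^2/(16\rho^2)\}$.

\subsection{Lower bound}

Let $s_i=\cos(i\pi/J)>0$ for $0\le i\le n$. Let $l_i$ be the interpolation weights such that $q(0)=\sum_il_iq(s_i^2)$ whenever $\deg q\le n$. Their signs are $(-1)^{n-i}$, and $p(s_i^2)=(-1)^{n-i}/(Js_i)$. Taking $q=p$ yields
\begin{align}\label{eq:sum}
\sum_i|l_i|/s_i=J .
\end{align}

Split the first $M$ coordinates into $n+1$ blocks of nearly equal size, with unit-norm indicators $\chi_i$. Let $\Sigma$ equal $s_i$ on block $i$, and let $A_0=[\Sigma,0]$ define equality constraints. Let $x^*$ be the unit-norm indicator of the last $N-M$ coordinates, and put
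\[
c_0=-x^*-\sum_is_iy_i\chi_i,\qquad y_i=\rho\sqrt{\frac{|l_i|}{Js_i}} .
\]
Then $x^*$ is optimal and $u^*=-\frac12$. By Eq.~\eqref{eq:sum}, the multiplier has squared norm $\sum_iy_i^2=\rho^2$. This type II template therefore generates instances of $\mathcal C^=_\rho$.

Property a) of Lemma~\ref{lem:lower} holds because $H=o(M)$ and $H=o(N-M)$. Feasible points vanish on the first $M$ coordinates, so b) holds with $B=\mathrm{diag}(\epsilon I_M,I_{N-M})$ for every fixed $\epsilon>0$. The corresponding $t=t_\epsilon$ solves
\[
\frac{1-\mu}{1+t}+\frac{\mu\epsilon}{\epsilon+t}=1-\alpha .
\]
The left-hand side decreases in $t$, and tends to $(1-\mu)/(1+t)$ for each $t>0$ as $\epsilon\to0$. Hence $t_\epsilon\to\max\{\alpha-\mu,0\}/(1-\alpha)$.

The vector $v=x^*-\sum_il_i\chi_i/(s_iy_i)$ is orthogonal to $q(D)c_0$ whenever $\deg q\le n$, so $v\perp\mathcal K$. It satisfies $v^\top x^*=1$, and Eq.~\eqref{eq:sum} gives $\|v-x^*\|^2=J^2/\rho^2$. By the Cauchy--Schwarz inequality,
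\[
\Delta\ge\frac{(v^\top x^*)^2}{v^\top(B+t_\epsilon I)v}
=\frac1{1+\epsilon J^2/\rho^2+t_\epsilon(1+J^2/\rho^2)} .
\]
Apply Lemma~\ref{lem:lower}, and then let $\epsilon\to0$. The bound also holds for the larger class $\mathcal C^\le_\rho$. \qed

\section{Proofs of Theorem~\ref{thm:dist} and Corollary~\ref{cor}}\label{app:dist}

\subsection{Proof of Theorem~\ref{thm:dist}}

Here $\|x^*\|_Q=1$ and $u^*=-\frac12$. Let $p=1-\lambda h$ attain the minimum in Eq.~\eqref{eq:dist}, and take $P=[h(Q)c,G]$. With $r=p(Q)x^*$ and $Z=G(G^\top QG)^{-1}G^\top$,
\[
\Err\le\min_y\|r-Gy\|_Q^2=r^\top(Q-QZQ)r .
\]
By Lemma~\ref{lem:sketch}, the expectation over $G$ is $\tau\,r^\top Q(Q+\tau I)^{-1}r+o(1)$. This converges to the right-hand side of Eq.~\eqref{eq:dist}.

For the lower bound, we may assume that $\nu$ has at least $L+2$ support points, since otherwise the minimum is zero. Use the type I template with $c_0=-\Lambda^{1/2}\omega$, for which
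\[
\mathcal K+\R x^*=\{q(\Lambda)\Lambda^{-1/2}\omega\mid\deg q\le L+1\}.
\]
The Gram matrix of the monomial basis converges to a positive definite matrix. Unit vectors of this space thus correspond to polynomials with bounded coefficients, and a) follows from Assumption~\ref{asm:dist}~iii).

Property b) holds with $B=\Lambda^{-1}$, and then $t=1/\tau$. Lemma~\ref{lem:lower} applies with
\[
\Delta=\min_{p\in\mathcal P_{L+1}}\sum_i\omega_i^2\,p(\lambda_i)^2\frac\tau{\tau+\lambda_i}.
\]
These quadratic forms in $p$ converge to a positive definite form, so their minima converge to the right-hand side of Eq.~\eqref{eq:dist}. \qed

\subsection{Proof of Corollary~\ref{cor}}

We have $Q=\Phi^\top\Phi/T$ and $c=-\Phi^\top\beta/T$. Given $\Phi$, the vector $c$ is centered Gaussian with covariance $Q/T$. Hence $(Q,c)$ has the law of $(U\Lambda U^\top,-U\Lambda^{1/2}g/\sqrt T)$, where $U$ is Haar, $g$ is standard Gaussian, and $U,\Lambda,g$ are independent.

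Condition on $(\Lambda,g)$, and rescale $c$ so that $\omega=g/\|g\|$. The rescaling does not change $\Err$. Almost surely, the spectrum stays in a compact subset of $(0,\infty)$ for large $N$, and its distribution converges to the Marchenko--Pastur law~\cite{bai}. With $a_1=\sqrt\gamma$, this law is
\[
d\sigma=\frac2\pi\,\frac{\sin^2\vartheta}{\lambda}\,d\vartheta,\qquad\lambda=|1-a_1e^{\mathrm i\vartheta}|^2,\quad0\le\vartheta\le\pi .
\]
The law of large numbers gives $\nu=\sigma$. Also, $\|g\|_{(H)}^2\le(H\sum_ig_i^4)^{1/2}=o(N)$. Thus Assumption~\ref{asm:dist} holds almost surely. The lower bound of Theorem~\ref{thm:dist} passes to the unconditional expectation by Fatou's lemma, for any sequence of generators. The upper bound passes by bounded convergence, since its generator does not depend on $(\Lambda,g)$.

It remains to evaluate Eq.~\eqref{eq:dist}. Put $a_2=\alpha a_1$ and $\tau=(1-\alpha)(1-\alpha\gamma)/\alpha$, so that $\alpha(\lambda+\tau)=|1-a_2e^{\mathrm i\vartheta}|^2$. With $\chi(z)=(1-a_1z)(1-a_2z)$,
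\[
\frac\tau{\tau+\lambda}\,d\sigma=\alpha\tau\,dm,\qquad
dm=\frac2\pi\,\frac{\sin^2\vartheta}{|\chi(e^{\mathrm i\vartheta})|^2}\,d\vartheta .
\]
The expansion $\sin\vartheta/|1-ae^{\mathrm i\vartheta}|^2=\sum_{j\ge0}a^j\sin((j+1)\vartheta)$ shows that $m$ has mass $1/(1-\alpha\gamma)$. Thus $\alpha\tau m$ has mass $1-\alpha$, which confirms that $\tau$ is the value in Theorem~\ref{thm:dist}.

By the Bernstein--Szeg\H{o} formula~\cite[Theorem~2.6]{szego}, the orthonormal polynomial of degree $j\ge1$ for $m$ is
\[
\phi_j=\frac{z^{j+1}\chi(1/z)-z^{-j-1}\chi(z)}{z-1/z},\qquad z=e^{\mathrm i\vartheta}.
\]
The point $\lambda=0$ corresponds to $z=1/a_1$, where $\phi_j=(1-\alpha\gamma)\gamma^{-j/2}$. By the Cauchy--Schwarz inequality, the reciprocal of the minimum over $\mathcal P_{L+1}$ is the sum of the squared values at zero of the orthonormal polynomials for $\alpha\tau m$ up to degree $L+1$. This sum is
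\[
\frac1{1-\alpha}+\sum_{j=1}^{L+1}\frac{(1-\alpha\gamma)^2\gamma^{-j}}{\alpha\tau}
=\frac{1+(1-\alpha\gamma)\sum_{j=1}^{L+1}\gamma^{-j}}{1-\alpha},
\]
which proves Eq.~\eqref{eq:ls}. \qed

\end{document}
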